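# The number of anchor features needed for linear projection screening in binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear projection screening ranks the features of a two-class problem by the score of Fisher's criterion at one known active feature, the anchor. Its sure screening property rests on the assumption that no active feature has a small score. We study how many anchors are needed to remove this assumption when the within-class covariance has condition number at most a fixed $K>1$. Consider a feature whose deletion lowers Fisher's criterion by a fraction at least $\varepsilon^2$, in a model with at most $s$ other active features. For fixed $0<\varepsilon\le (K-1)/(K+1)$, let $L$ be the largest degree at which the Chebyshev polynomial satisfies $T_L\{(K+1)/(K-1)\}\le 1/\varepsilon$. In the worst case, the best normalized score obtainable from $m$ anchors is zero for $m<L\le s$, and has exact order $(m/s)^L$ for $L\le m\le s$. For fixed $m\ge L$, under sub-Gaussian tails and standard boundedness conditions, a sample size of order $s^{2L}\log p$ and a model size of order $s^{2L}$ suffice to retain all such features out of $p$. Gaussian examples with $\log p=o(n)$ show that no choice of anchors improves the first order, nor the second unless $\varepsilon$ is exactly a Chebyshev threshold. If $\varepsilon=n^{-\nu}$ with $0<\nu<1/2$ and $s/\log n\to\infty$, a score above $n^{-1/2}$ can be guaranteed only when $m$ is at least a constant fraction of $s$. This fraction is determined within a factor of 16.

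**Keywords:** ultrahigh-dimensional data; linear projection; conditional screening; Wielandt's inequality; lower bound; sure screening property

**Mathematics Subject Classification:** 62H30, 62F07, 15A45

## 1. Introduction

In many classification problems the number $p$ of features far exceeds the sample size $n$, and most features must be discarded before linear discriminant analysis (LDA) can be applied. Following Fan and Lv [1], this is usually done by ranking a marginal index. Fan and Fan [2] used two-sample $t$-statistics, Mai and Zou [3] and Cui et al. [4] compared class-conditional distribution functions, and Pan et al. [5] used pairwise mean differences. However, as Mai et al. [6] stressed, a feature can have the same distribution in both classes and still enter Fisher's rule through its correlation with other features. Marginal indexes miss such a feature.

Lai et al. [7] brought the correlations into the index. Adapting the score test screening of Zhao and Li [8], they fixed one active feature $X_1$, which we call the *anchor*, and ranked the other features by the partial derivatives of Fisher's ratio at the direction of $X_1$. They proved the sure screening property under the minimum signal condition

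$$
\min_{k\in\mathcal A,\ k\ne1}|\omega_k^*|\ge 2cn^{-\kappa},\qquad 0\le\kappa<1/2, \tag{1.1}
$$

where $\omega_k^*$ is the population score and $\mathcal A$ is the active set. One anchor can reveal features that have no marginal signal, and more anchors can reveal more. It is therefore natural to ask how many anchors would make a condition like (1.1) follow from ordinary eigenvalue assumptions.

Related procedures leave the same question open. Barut et al. [9] proposed conditional sure independence screening and assumed a lower bound on the conditional linear covariances. Bühlmann et al. [10] assumed partial faithfulness and a lower bound on the nonzero partial correlations. Uhler et al. [11] showed that conditions of this kind can fail on large parameter sets in graphical models. Ke and Yang [12] ranked each feature by its largest conditional contribution over small neighborhoods, assuming that the active features split into weakly correlated groups no larger than these neighborhoods. Tian and Feng [13] screened by random subspaces, assuming that every signal is detectable in a subspace of the size used. Wang [14] proved that forward regression needs no such assumption, but its conditioning set grows until it contains the whole active set. The only sharp bound that we know for a prescribed number of anchors, under an eigenvalue condition alone, concerns no anchors at all. If the condition number is at most $K$, Wielandt's inequality (see [15]) shows that deleting a feature with equal class means lowers Fisher's criterion by a fraction at most $\{(K-1)/(K+1)\}^2$.

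In this paper, we treat an arbitrary number $m$ of anchors, assuming a condition number at most $K$ and at most $s+1$ active features. First, we find the exact largest importance of a feature whose score vanishes for all sets of at most $m$ anchors. This gives the exact number $L$ of anchors needed to reveal a feature of given importance. Second, for fixed importance and $L\le m\le s$, we show that the best score has worst-case order $(m/s)^L$. Third, for polynomially small importance and $s/\log n\to\infty$, we show that the analogue of (1.1) requires a constant fraction of the active set as anchors. Fourth, for fixed importance and fixed $m\ge L$, we prove a sure screening property under sub-Gaussian tails without (1.1). We complement it with Gaussian lower bounds on the sample size and the model size, which allow the anchors to be chosen from the data.

The proofs draw on three known ideas. Our averaging identity is a form of the determinantal expectation formula of Mutný et al. [16]. Chebyshev approximation was used to bound entries of inverse band matrices by Demko et al. [17]. Tridiagonal matrices are the classical hard instances for gradient methods [18].

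The remaining sections are arranged as follows. Section 2 defines the anchored score and states the results. Section 3 evaluates them in explicit examples, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Linear projection screening with several anchors

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^p$, $Y\in\{1,2\}$ and $\pi_j=P(Y=j)$. Define

$$
\delta=E(\mathbf X|Y=1)-E(\mathbf X|Y=2),\qquad \Sigma=\sum_{j=1}^2\pi_j\,\mathrm{Cov}(\mathbf X|Y=j).
$$

We assume that $\delta\neq0$ and that $\Sigma$ is positive definite. Fisher's ratio $(b^\top\delta)^2/b^\top\Sigma b$ is maximized at $\beta=\Sigma^{-1}\delta$, and the active set is $\mathcal A=\{k:\beta_k\ne0\}$. The maximum of the ratio over directions supported on a set $S$ is $D(S)=\delta_S^\top\Sigma_{SS}^{-1}\delta_S$, with $D(\emptyset)=0$. Write $D=\delta^\top\Sigma^{-1}\delta$. By a *Gaussian model* we mean $\pi_1=\pi_2=1/2$ and class distributions $N(\pm\delta/2,\Sigma)$.

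### 2.1. Screening method

For an anchor set $S$ and $k\notin S$, define

$$
\omega_{k|S}=\delta_k-\Sigma_{kS}\Sigma_{SS}^{-1}\delta_S,\qquad
\sigma_{k|S}^2=\Sigma_{kk}-\Sigma_{kS}\Sigma_{SS}^{-1}\Sigma_{Sk},\qquad
z_{k|S}=\frac{|\omega_{k|S}|}{\sigma_{k|S}}. \tag{2.1}
$$

If $\delta_S\ne0$, then $2\omega_{k|S}$ is the $k$th partial derivative of Fisher's ratio at $(\Sigma_{SS}^{-1}\delta_S,0)$, the best direction supported on $S$. Moreover, $z_{k|S}^2=D(S\cup\{k\})-D(S)$.

The index of [7] is the case of one anchor, since substitution in its definition gives

$$
\omega_k^*=\pi_1\pi_2\,\delta_1\Sigma_{11}\,\omega_{k|\{1\}}.
$$

That paper also replaces $X_k$ by $X_k-E(X_k|X_1)$. In a Gaussian model, this residual equals $\omega_{k|\{1\}}\{I(Y=1)-P(Y=1|X_1)\}$ plus centered noise independent of $(X_1,Y)$. The replacement therefore changes only the factor that is common to all $k$.

We measure the *importance* of feature $k$ by

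$$
\iota_k=\Big\{1-\frac{D(\{1,\dots,p\}\setminus\{k\})}{D}\Big\}^{1/2}=\frac{|\beta_k|}{\{(\Sigma^{-1})_{kk}D\}^{1/2}}, \tag{2.2}
$$

and put $\mathcal A_\varepsilon=\{k:\iota_k\ge\varepsilon\}$. Thus $\iota_k^2$ is the fraction of Fisher's criterion that is lost if feature $k$ is screened out.

The sample versions $\hat\omega_{k|S}$, $\hat\sigma_{k|S}$ and $\hat z_{k|S}$ use the sample mean difference $\hat\delta$ and the pooled covariance $\hat\Sigma$ with divisor $n$. They are set to zero when undefined. To give each feature its most favorable anchors, define

$$
\hat Z_k=\max_{|S|\le m}\hat z_{k|S},\qquad
\hat{\mathcal A}_{d_n}=\{k:\hat Z_k\text{ is among the }d_n\text{ largest}\}. \tag{2.3}
$$

Here and below, $S$ ranges over sets that do not contain the feature being scored. The index $\hat Z_k$ is a discriminant analogue of the ranking in [12], without the restriction to neighborhoods in a graph.

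### 2.2. Strength of the score

The population results need one condition.

- C1. For a fixed $K>1$, $\lambda_{\max}(\Sigma)\le K\lambda_{\min}(\Sigma)$. Moreover, $|\mathcal A|\le s+1$.

The score that $m$ anchors can guarantee is

$$
\tau(m,s,\varepsilon)=\inf\ \max_{|S|\le m}\frac{z_{k|S}}{\sqrt D}, \tag{2.4}
$$

where the infimum is over all $p$, all $(\Sigma,\delta)$ satisfying C1, and all $k\in\mathcal A_\varepsilon$. The anchors in (2.4) may depend on the model and on $k$. Hence an upper bound on $\tau$ applies to every way of choosing them.

Let $T_l$ be the Chebyshev polynomial of the first kind of degree $l$, and put

$$
r=\frac{K-1}{K+1},\qquad q=\frac{\sqrt K-1}{\sqrt K+1},\qquad
\varepsilon_l=\frac1{T_l(1/r)}=\frac{2q^l}{1+q^{2l}}. \tag{2.5}
$$

Then $1=\varepsilon_0>\varepsilon_1=r>\varepsilon_2>\cdots$. For $0<\varepsilon\le1$, let $L=L(\varepsilon)$ be the integer with $\varepsilon_{L+1}<\varepsilon\le\varepsilon_L$, that is,

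$$
L=\Big\lfloor\frac{\operatorname{arccosh}(1/\varepsilon)}{\log(1/q)}\Big\rfloor .
$$

**Theorem 1.** *(Number of Anchors) Under Condition C1, if $\omega_{k|S}=0$ for all $S\subset\mathcal A\setminus\{k\}$ with $|S|\le m$, then*

$$
\iota_k\le\varepsilon_{m+1}. \tag{2.6}
$$

*For every $0\le m<s$, equality holds in a Gaussian model that satisfies C1 and has $\omega_{k|S}=0$ for all $|S|\le m$.*

**Theorem 2.** *(Signal Strength) Fix $K>1$ and $0<\varepsilon\le r$, and let $L=L(\varepsilon)$. If $m<L\le s$, then $\tau(m,s,\varepsilon)=0$. There is a constant $c>0$, depending only on $K$ and $\varepsilon$, such that for all $L\le m\le s$,*

$$
c\Big(\frac ms\Big)^L\le\tau(m,s,\varepsilon)\le\varepsilon_L\Big(\frac{m}{L\lfloor s/L\rfloor}\Big)^L\le\Big(\frac{2m}{s}\Big)^L. \tag{2.7}
$$

*The lower bound is achieved with active anchors.*

**Remark 1.** The case $m=0$ of Theorem 1 is Wielandt's inequality. Theorem 2 shows that one integer gives both the number of anchors needed for a nonzero score and the power of $s$ that is then lost. The exponent jumps by one at each threshold $\varepsilon_l$. The loss is not caused by unusually small coefficients. In the example behind (2.7), every active feature has importance at least $\varepsilon/\sqrt{Ks}$, while (2.2) gives $\sum_j\iota_j^2\le K$ in any model.

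**Remark 2.** Theorem 1 also limits what low-order partial correlation graphs [19] can miss. Suppose that $\Sigma$ has condition number at most $K$, and that the partial correlation of two variables $j,k$ vanishes given every set of at most $m$ others. Taking $\delta$ to be the $j$th unit vector shows that their partial correlation given all other variables is at most $\varepsilon_{m+2}$ in absolute value. This bound is attained.

Next we let the importance tend to zero. For $0<\theta<1$, define

$$
H(\theta)=2\operatorname{arccosh}\frac{1+\sqrt{1-\theta}}{\sqrt\theta}.
$$

This function decreases continuously from $\infty$ to $0$, and $\log(1/\theta)\le H(\theta)\le\log(16/\theta)$.

**Theorem 3.** *(Weak Features) Fix $K>1$ and $0<\theta<1$, and put $g=\log(1/q)$. If $\varepsilon\to0$, $s/\log(1/\varepsilon)\to\infty$ and $m/s\to\theta$, then*

$$
\varepsilon^{\,1+H(\theta)/g+o(1)}\le\tau(m,s,\varepsilon)\le\varepsilon^{\,1+\log(1/\theta)/g+o(1)}. \tag{2.8}
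$$

**Corollary 1.** *Fix $K>1$ and $0<\nu<\kappa$. Let $\varepsilon=n^{-\nu}$ and $s/\log n\to\infty$. Put $\theta_0=q^{\kappa/\nu-1}$, and define $\theta_1\in(0,1)$ by $H(\theta_1)=\log(1/\theta_0)$, so that $\theta_0\le\theta_1\le16\theta_0$. If $\limsup m/s<\theta_0$, then $n^\kappa\tau(m,s,\varepsilon)\to0$. If $\liminf m/s>\theta_1$, then $n^\kappa\tau(m,s,\varepsilon)\to\infty$.*

**Remark 3.** In the setting of Corollary 1, $o(s)$ anchors cannot ensure the analogue of (1.1), however close $K$ is to 1 and however small $\nu$ is. Theorems 1–3 depend only on the pair $(\Sigma,\delta)$. With $\Sigma=\mathrm{Cov}(\mathbf X)$ and $\delta=\mathrm{Cov}(\mathbf X,Y)$, they apply to linear regression, where $\omega_{k|S}$ is the conditional linear covariance of [9].

### 2.3. Sure screening property

For the sample results we add a second condition.

- C2. For a fixed $c_0>0$, we have $\min\{\pi_1,\pi_2,\lambda_{\min}(\Sigma)\}\ge c_0$, $c_0\le D\le1/c_0$, and $\max_kE\exp(c_0X_k^2)\le1/c_0$.

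**Theorem 4.** *(Sure Screening Property) Fix $0<\varepsilon\le r$ and an integer $m\ge L=L(\varepsilon)$. Under Conditions C1 and C2 with $s\ge m$, there are positive constants $c_1,c_2,c_3$, depending only on $K,\varepsilon,m,c_0$, such that for $d_n\ge c_1s^{2L}$,*

$$
P(\mathcal A_\varepsilon\subset\hat{\mathcal A}_{d_n})\ge1-c_2p^2\exp(-c_3ns^{-2L}). \tag{2.9}
$$

**Theorem 5.** *(Minimum Sample Size and Model Size) Fix $K>1$ and $0<\varepsilon\le r$, and let $L=L(\varepsilon)$ and $m\ge1$. In each case below there are Gaussian models, with a feature $k\in\mathcal A_\varepsilon$, that have the stated property. They satisfy C1, and C2 with $c_0$ depending only on $K$ and $\varepsilon$.*

*(a) Suppose that, as $n\to\infty$, we have $p\ge2s+2$, $m^2=o(s)$, $m^2\log p=o(n)$ and*

$$
n=o\{(s/m)^{2L}\log p\}.
$$

*Then for each $\alpha<1$, with probability tending to one, at least $p^\alpha$ inactive features $j$ satisfy*

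$$
\min_{|S|\le m}\hat z_{j|S}>\max_{|S|\le m}\hat z_{k|S}. \tag{2.10}
$$

*(b) Suppose that $\varepsilon<\varepsilon_L$, $m\le c_4s$ and $p\ge s+1+(s/m)^{2L}$, where $c_4>0$ depends only on $K$ and $\varepsilon$. Then at least $c_4(s/m)^{2L}$ inactive features $j$ satisfy*

$$
\min_{|S|\le m}z_{j|S}>2\max_{|S|\le m}z_{k|S}. \tag{2.11}
$$

**Remark 4.** For fixed $m\ge L$, Theorem 5(a) matches the sample size $s^{2L}\log p$ in Theorem 4. If $\varepsilon<\varepsilon_L$, part (b) matches the model size $s^{2L}$, even with unlimited data. Since (2.10) and (2.11) hold for all anchor sets at once, they cover anchors selected from the same sample, and different anchors for different features.

These lower bounds concern rankings by anchored scores. For Gaussian classes under C1 and C2, the joint estimator of Cai and Zhang [20] satisfies $E\|\hat\beta-\beta\|_2=O\{(s\log p/n)^{1/2}\}$ when $s\log p=o(n)$. Thresholding it therefore retains $\mathcal A_\varepsilon$ in a model of bounded size. In the worst case, a bounded number of anchors costs an additional factor of order at least $s^{2L-1}$ in sample size.

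## 3. Numerical examples

All numbers in this section are evaluations of closed formulas. Table 1 gives the sharp bound of Theorem 1. The three values of $K$ are the limiting condition numbers $\{(1+\rho)/(1-\rho)\}^2$ of the matrices $(\rho^{|i-j|})$ with $\rho=0.2,0.5,0.8$, which were used in the simulations of [7]. For these values, $q=\rho$.

**Table 1.** The largest percentage $100\varepsilon_{m+1}^2$ of Fisher's criterion lost by deleting a feature whose score is zero for all sets of at most $m$ anchors.

| $K$ | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| 2.25 | 14.79 | 0.64 | 0.03 | <0.01 | <0.01 |
| 9 | 64.00 | 22.15 | 6.06 | 1.55 | 0.39 |
| 81 | 95.18 | 82.46 | 65.82 | 49.21 | 35.02 |

**Example 1** (One Anchor): Consider the Gaussian model with $\delta=(3,0,0)^\top$, unit within-class variances, $\Sigma_{12}=\Sigma_{23}=0.4\sqrt2$ and $\Sigma_{13}=0$. Here $K=9$, and all three features are active. The score of $X_3$ is zero whichever single feature is the anchor. Deleting $X_3$ lowers $D$ from $17$ to $225/17$, which attains the entry 22.15 of Table 1. The Bayes error rises from 2.0% to 3.4%.

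**Example 2** (Several Anchors): Replace each of $X_1$ and $X_2$ by a group of 50 features, as in Lemma 3 below with $\delta$ multiplied by 3. The condition number and both Bayes errors are unchanged. For any $m$ anchors, the last feature has

$$
z_{k|S}\le\frac8{\sqrt{17}}\Big(\frac m{100}\Big)^2 .
$$

The two-sample $t$-statistic adjusted for a fixed set $S$ has noncentrality at most $\sqrt n\,z_{k|S}/2$ in absolute value. To bring this to 2, ten anchors need $n\ge42{,}500$, and two anchors need $n>2.6\times10^7$.

## 4. Conclusions

We studied how far additional anchors can weaken the minimum signal condition of linear projection screening when the condition number is bounded. For a feature of fixed importance, an explicit number $L$ of anchors guarantees a nonzero score, and $m\ge L$ anchors guarantee exactly the order $(m/s)^L$. For a fixed number of anchors, this determines the order of the required sample size and, away from the Chebyshev thresholds, of the model size. For polynomially small importance and $s/\log n\to\infty$, the number of anchors must be proportional to $s$.

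The critical fraction in Corollary 1 is located only within a factor of 16, and its exact value remains open. The rule (2.3) examines of order $p^{m+1}$ scores. Its role here is to show that the lower bounds are attained, and we make no claim that it is computationally efficient.

## Appendix: Technical proofs

Below, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_j$ is a unit coordinate vector.

The quantities $\iota_k$ and $z_{k|S}/\sqrt D$ do not change when $\Sigma$ or $\delta$ is multiplied by a positive number. When proving bounds on them under C1, we may therefore assume

$$
(1-r)I\preceq\Sigma\preceq(1+r)I,\qquad D=1. \tag{A.1}
$$

Then $\|\delta\|\le\sqrt2$, $\sigma_{k|S}^2\in[1-r,2]$ and $|\omega_{k|S}|\le\sqrt2$.

In Lemmas 1 and 2, in (2.6), and in the lower bounds on $\tau$, we make a further reduction. Let $k\in\mathcal A$. Deleting the inactive features preserves (A.1) and does not decrease $\iota_k$. We then add uncorrelated features with variance 1 and mean difference 0 until there are exactly $s$ features besides $k$. These added features affect no score, so they can be dropped from any anchor set. Write

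$$
\Sigma=\begin{pmatrix}M&u\\u^\top&\Sigma_{kk}\end{pmatrix},\qquad
\delta=\begin{pmatrix}v\\\delta_k\end{pmatrix},\qquad
W=\max_{|S|\le m}|\omega_{k|S}|,
$$

where $M$ is $s\times s$ with eigenvalues $\lambda_1,\dots,\lambda_s\in[1-r,1+r]$. Since $u$ is a block of $\Sigma-I$, we have $\|u\|\le r$. Since $\max_{|S|\le m}z_{k|S}\ge W/\sqrt2$, it suffices to bound $W$ from below.

Define

$$
f(t)=\delta_k-t\,u^\top(I+tM)^{-1}v .
$$

Its Taylor coefficients at zero are $f_0=\delta_k$ and $f_l=(-1)^lu^\top M^{l-1}v$ for $l\ge1$, so $|f_l|\le2^{l+1}$. Finally, for $0\le j\le s$, put

$$
\Delta_j=\sum_{|S|=j}\det M_{SS},\qquad
\bar\omega_j=\frac1{\Delta_j}\sum_{|S|=j}\det(M_{SS})\,\omega_{k|S},
$$

with $\Delta_0=1$. Since $\bar\omega_j$ is a weighted average of scores, $|\bar\omega_j|\le W$ for $j\le m$.

The first identity below also follows from [16, Theorem 1].

**Lemma 1.** *For $t\ge0$,*

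$$
\sum_St^{|S|}\det(M_{SS})\,\omega_{k|S}=\det(I+tM)f(t). \tag{A.2}
$$

*Consequently, for $0\le j\le s$,*

$$
\bar\omega_j=\sum_{l=0}^jf_l\,\frac{\Delta_{j-l}}{\Delta_j}. \tag{A.3}
$$

*Proof.* By the Schur complement formula, the right side of (A.2) equals

$$
\det\begin{pmatrix}I+tM&tv\\u^\top&\delta_k\end{pmatrix}.
$$

Split each of the first $s$ rows into its part from $I$ and its part proportional to $t$. Choosing the second part exactly in the rows of $S$ contributes

$$
t^{|S|}\det\begin{pmatrix}M_{SS}&v_S\\u_S^\top&\delta_k\end{pmatrix}=t^{|S|}\det(M_{SS})\,\omega_{k|S}.
$$

This proves (A.2). Since $\det(I+tM)=\sum_j\Delta_jt^j$, comparing Taylor coefficients gives (A.3). ∎

**Lemma 2.** *For every integer $d\ge0$, there is $C=C(K,d)$ such that*

$$
\iota_k\le\varepsilon_{d+1}+C\max_{0\le l\le d}|f_l| .
$$

*Proof.* Let $P(x)=T_{d+1}\{(1-x)/r\}/T_{d+1}(1/r)$. Then $|P|\le\varepsilon_{d+1}$ on $[1-r,1+r]$. Also $P(x)=1-xR(x)$ for a polynomial $R$ of degree $d$. Hence

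$$
\beta_k=(\Sigma^{-1/2}e_k)^\top P(\Sigma)\,\Sigma^{-1/2}\delta+e_k^\top R(\Sigma)\delta .
$$

The first term is at most $\varepsilon_{d+1}\{(\Sigma^{-1})_{kk}\}^{1/2}$ in absolute value, because $D=1$.

For the second term, let $u_j$ be the vector $M^ju$ with a zero appended in position $k$. Then

$$
\Sigma e_k=\Sigma_{kk}e_k+u_0,\qquad \Sigma u_j=u_{j+1}+(u^\top M^ju)e_k .
$$

By induction, for $i\le d$ the vector $\Sigma^ie_k$ is a linear combination of $e_k,u_0,\dots,u_{i-1}$, with coefficients bounded in terms of $d$. Now $e_k^\top\delta=f_0$ and $u_j^\top\delta=\pm f_{j+1}$. Therefore $|e_k^\top R(\Sigma)\delta|\le C\max_{l\le d}|f_l|$. Dividing by $\{(\Sigma^{-1})_{kk}\}^{1/2}\ge2^{-1/2}$ completes the proof. ∎

We now construct the extremal model, which is not normalized to $D=1$. Let $L,N\ge1$. Let $\Pi$ be the transition matrix of the reflecting walk on $\{0,\dots,L\}$, so that $\Pi_{01}=\Pi_{L,L-1}=1$ and $\Pi_{l,l\pm1}=1/2$ for $0<l<L$. Put

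$$
Q=\mathrm{diag}(1,2,\dots,2,1),\qquad J=Q^{1/2}\Pi Q^{-1/2},
$$

where $Q=I$ if $L=1$. The matrix $J$ is symmetric and tridiagonal, with zero diagonal. It is similar to a stochastic matrix, so $\|J\|\le1$.

Take disjoint groups $B_0,\dots,B_{L-1}$ of $N$ features each, and one further feature $B_L=\{k\}$. Let $U$ be the matrix with orthonormal columns $\mathbf 1_{B_l}/\sqrt{|B_l|}$, $l=0,\dots,L$. Define

$$
\Sigma=I+rUJU^\top,\qquad\delta=Ue_0. \tag{A.4}
$$

Features outside the groups correspond to zero rows of $U$, and we call them *noise features*.

**Lemma 3.** *In model (A.4), $\Sigma$ has unit diagonal and spectrum in $[1-r,1+r]$, and $D$ depends only on $K$ and $L$. The active set is $B_0\cup\dots\cup B_L$. We have $\iota_k=\varepsilon_L$, and $\iota_j\ge\varepsilon_L/\sqrt{KN}$ for all active $j$. For $k\notin S$ and $\theta_l=|S\cap B_l|/N$,*

$$
\frac{z_{k|S}}{\sqrt D}\le\varepsilon_L\prod_{l=0}^{L-1}\theta_l\le\varepsilon_L\Big(\frac{|S|}{LN}\Big)^L. \tag{A.5}
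$$

*In particular, $z_{k|S}=0$ if $|S|<L$.*

*Proof.* The claims on the diagonal and the spectrum follow from those for $J$. Put $\Gamma=I+rJ$ and $\gamma=\Gamma^{-1}e_0$. Since $\Sigma U=U\Gamma$, we have $\beta=U\gamma$ and $D=\gamma_0$. The symmetry $l\mapsto L-l$ gives $(\Sigma^{-1})_{kk}=(\Gamma^{-1})_{LL}=\gamma_0$.

Let $h_l=(-1)^lT_{L-l}(1/r)$. The Chebyshev recurrence shows that coordinates $1,\dots,L-1$ of $(I+r\Pi)h$ vanish. Coordinate $L$ vanishes because $rT_1(1/r)=1$. Hence $\gamma$ is a nonzero multiple of $Q^{1/2}h$. It follows that

$$
\iota_k=|\gamma_L|/\gamma_0=\varepsilon_L,\qquad|\gamma_l|\ge|\gamma_L|>0\quad(0\le l\le L).
$$

This identifies the active set and gives $|\beta_j|\ge|\beta_k|/\sqrt N$ on it. The bound on $\iota_j$ follows from (2.2).

To prove (A.5), let $V$ consist of the rows $S$ and the columns $0,\dots,L-1$ of $U$. Let $J_0$ be the leading $L\times L$ block of $J$, and let $\Theta=V^\top V=\mathrm{diag}(\theta_0,\dots,\theta_{L-1})$. Then

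$$
\Sigma_{SS}=I+rVJ_0V^\top,\qquad\delta_S=Ve_0,\qquad\Sigma_{Sk}=rJ_{L-1,L}Ve_{L-1},\qquad\delta_k=0 .
$$

We have $\Sigma_{SS}V=V(I+rJ_0\Theta)$ and $\det\Sigma_{SS}=\det(I+rJ_0\Theta)$. Therefore

$$
\omega_{k|S}=-rJ_{L-1,L}\,\theta_{L-1}\,\big[(I+rJ_0\Theta)^{-1}\big]_{L-1,0}.
$$

Up to sign, the lower left entry of the inverse of a tridiagonal matrix is the product of the subdiagonal entries divided by the determinant. With $A=\prod_{l<L}rJ_{l,l+1}$ and $S'=S\cup\{k\}$, we obtain

$$
|\omega_{k|S}|=\frac{A\prod_{l<L}\theta_l}{\det\Sigma_{SS}},\qquad
z_{k|S}=\frac{A\prod_{l<L}\theta_l}{(\det\Sigma_{SS}\,\det\Sigma_{S'S'})^{1/2}} .
$$

Adding a feature multiplies a principal minor of $\Sigma$ by a conditional variance, which is at most 1. The last denominator is thus smallest when $S$ contains all features except $k$. In that case every $\theta_l$ equals 1 and $z_{k|S}=\varepsilon_L\sqrt D$. This proves the first inequality of (A.5). The second is the arithmetic–geometric mean inequality. ∎

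The next lemma controls the model size. It uses an expansion in paths, a device familiar from Gaussian graphical models [21].

**Lemma 4.** *If $\Sigma$ has condition number at most $K$, then $\sum_{k=1}^p\max_{|S|\le m}z_{k|S}^2\le C(K,m)D$.*

*Proof.* Assume (A.1), keeping all $p$ features. We have

$$
\omega_{k|S}=\frac1{\det\Sigma_{SS}}\det\begin{pmatrix}\Sigma_{SS}&\delta_S\\\Sigma_{kS}&\delta_k\end{pmatrix},\qquad\det\Sigma_{SS}\ge(1-r)^m .
$$

Expand the bordered determinant over its at most $(m+1)!$ permutations. In each term, the cycle through the last index contributes either $\delta_k$ or a product $\Sigma_{kj_1}\Sigma_{j_1j_2}\cdots\Sigma_{j_{l-1}j_l}\delta_{j_l}$ with $1\le l\le m$. The remaining factors have product at most $2^m$ in absolute value.

Let $G_{ij}=\Sigma_{ij}^2$ and $a_j=\delta_j^2$. The square of the cycle contribution is at most $(G^la)_k$, with $l=0$ for $\delta_k$. Hence

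$$
\max_{|S|\le m}z_{k|S}^2\le C\sum_{l=0}^m(G^la)_k .
$$

The $j$th column sum of $G$ is $(\Sigma^2)_{jj}\le4$. Therefore $\sum_k(G^la)_k\le4^l\|\delta\|^2\le2\cdot4^l$, and the lemma follows. ∎

**Lemma 5.** *Let $\mathcal E(t)$ be the event that all entries of $\hat\delta-\delta$ and $\hat\Sigma-\Sigma$ are at most $t$ in absolute value. Under Condition C2, $P\{\mathcal E(t)\}\ge1-Cp^2\exp(-cnt^2)$ for $0<t\le1$, where $c$ and $C$ depend only on $c_0$.*

*Proof.* The variables $I(Y=y)$, $X_jI(Y=y)$ and $X_iX_j$ have uniformly bounded sub-exponential norms. By Bernstein's inequality [22, Section 2.8], each of their sample means deviates from its expectation by more than $t\le1$ with probability at most $2\exp(-cnt^2)$. Each entry of $\hat\delta$ and $\hat\Sigma$ is a rational function of a bounded number of these means, with only the class proportions as denominators. Since $\pi_y\ge c_0$, this function is Lipschitz in a fixed neighborhood of the expectations. A union bound gives the result. ∎

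**Proof of Theorem 1.** We may assume $k\in\mathcal A$ and make the reduction above. Then $m<s$, since the score of $k$ given all other active features is nonzero. The hypothesis gives $\bar\omega_0=\dots=\bar\omega_m=0$. The system (A.3) is triangular with nonzero diagonal, so $f_0=\dots=f_m=0$. Lemma 2 with $d=m$ gives (2.6). Equality follows from Lemma 3 with $L=m+1$ and $N=1$. ∎

**Proof of Theorem 2.** Lemma 3 with $N=\lfloor s/L\rfloor$ gives the upper bounds and the claim for $m<L$.

For the lower bound, all constants depend only on $K$ and $\varepsilon$. Since $\iota_k\ge\varepsilon>\varepsilon_{L+1}$, Lemma 2 gives

$$
\max_{0\le l\le L}|f_l|\ge c. \tag{A.6}
$$

*Step 1: $m/s\le\eta$, for a small constant $\eta$ chosen below.* Put $x=m/\Delta_1$. Since $\Delta_1=\operatorname{tr}M$, we have $m/(2s)\le x\le m/\{(1-r)s\}$. We take $\eta$ small enough that $x\le1/8$.

The number $\Delta_j$ is the $j$th elementary symmetric function of $\lambda_1,\dots,\lambda_s$. Thus

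$$
j\Delta_j=\sum_{|T|=j-1}\Big(\prod_{i\in T}\lambda_i\Big)\Big(\Delta_1-\sum_{i\in T}\lambda_i\Big).
$$

For $1\le j\le m$, the last factor lies between $\Delta_1-2m$ and $\Delta_1$. Hence

$$
\frac jm\,x\le\frac{\Delta_{j-1}}{\Delta_j}\le\frac jm\,\frac{x}{1-2x}.
$$

Write $(j)_l=j(j-1)\cdots(j-l+1)$. Multiplying these bounds gives, for $0\le l\le j\le m$,

$$
\frac{(j)_l}{m^l}\,x^l\le\frac{\Delta_{j-l}}{\Delta_j}\le\frac{(j)_l}{m^l}\,\frac{x^l}{(1-2x)^l}. \tag{A.7}
$$

Define

$$
b_l=f_lx^l,\qquad b=\max_{0\le l\le L}|b_l|,\qquad F(j)=\sum_{l=0}^Lb_l\frac{(j)_l}{m^l}.
$$

By (A.7), the terms of (A.3) with $l\le L$ sum to $F(j)$ up to an error of at most $Cxb$. The terms with $l>L$ contribute at most $\sum_{l>L}2^{l+1}(4x/3)^l\le Cx^{L+1}$. By (A.6), $b\ge cx^L$, so this contribution is also at most $Cxb$. Therefore

$$
F^*:=\max_{j\in\{0,\dots,m\}}|F(j)|\le W+Cxb. \tag{A.8}
$$

We claim that $b\le CF^*$, uniformly in $m\ge L$. Let $h=\lfloor m/L\rfloor\ge m/(2L)$. Taking the $L$th difference with step $h$ gives

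$$
\sum_{i=0}^L(-1)^{L-i}\binom LiF(ih)=L!\,(h/m)^L\,b_L .
$$

Hence $|b_L|\le(4L)^LF^*$. The term $b_L(j)_L/m^L$ is bounded by $|b_L|$ on $\{0,\dots,m\}$. Subtracting it and repeating the argument for the lower degrees proves the claim.

Combining the claim with (A.8), we get $b\le CW+Cxb$. Choose $\eta$ so small that $Cx\le1/2$. Then

$$
W\ge cb\ge cx^L\ge c(m/s)^L .
$$

*Step 2: $m/s>\eta$.* If $\eta s\ge L$, apply Step 1 with $m'=\lfloor\eta s\rfloor$ anchors. Since $L\le m'\le m$ and $m'\ge\eta s/2$, this gives $W\ge c(\eta/2)^L$.

If $\eta s<L$, then $s$ and all $\Delta_j$ are bounded by constants. By (A.3),

$$
f_j=\Delta_j\bar\omega_j-\sum_{l<j}f_l\Delta_{j-l}.
$$

Induction on $j\le L\le m$ gives $\max_{l\le L}|f_l|\le CW$, and (A.6) gives $W\ge c$. In both cases $W\ge c\ge c(m/s)^L$. ∎

**Proof of Theorem 3.** As $\varepsilon\to0$, we have $L\sim g^{-1}\log(1/\varepsilon)$, $\log\varepsilon_L\sim\log\varepsilon$ and $L=o(s)$. Lemma 3 with $N=\lfloor s/L\rfloor$ gives $\tau\le\varepsilon_L\{\theta+o(1)\}^L$, which is the upper bound in (2.8).

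For the lower bound, we show that an analytic function is controlled by $W$ on an interval and is large at a point beyond it. For complex $|w|<1$, define

$$
\Psi(w)=\delta_k-w\,u^\top\Big\{w(M-I)+\frac r2(1+w^2)I\Big\}^{-1}v .
$$

The matrix in braces is normal, with eigenvalues $\frac r2(1+2\xi w+w^2)$ for certain $\xi\in[-1,1]$. Both roots of $1+2\xi w+w^2$ lie on the unit circle, so these eigenvalues have modulus at least $\frac r2(1-|w|)^2$. Hence $\Psi$ is analytic, and

$$
|\Psi(w)|\le\frac5{(1-|w|)^2}. \tag{A.9}
$$

Since $r(1+q^2)=2q$, the value $\Psi(q)=\delta_k-u^\top M^{-1}v$ is the score of $k$ given all other features. Thus

$$
|\Psi(q)|\ge\varepsilon\sqrt{1-r}. \tag{A.10}
$$

For real $0<w<q$, we have $\Psi(w)=f(t)$, where $1/t=\frac r2(w+1/w)-1>0$. By (A.2), $f(t)$ is the expectation of $\omega_{k|S}$ when $S$ is drawn with probability $t^{|S|}\det(M_{SS})/\det(I+tM)$. The generating function of $|S|$ is

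$$
E\,\zeta^{|S|}=\prod_{i=1}^s\frac{1+\zeta t\lambda_i}{1+t\lambda_i}.
$$

So $|S|$ is distributed as a sum of $s$ independent Bernoulli variables, each with mean at most

$$
\frac{1+r}{1+r+1/t}=\frac{w(1+q)^2}{q(1+w)^2}. \tag{A.11}
$$

Fix $0<\theta'<\theta$. Put $\chi=(1+\sqrt{1-\theta'})/\sqrt{\theta'}>1$ and $y=q/\chi^2$, and note that $\chi+\chi^{-1}=2/\sqrt{\theta'}$. The right side of (A.11) increases in $w$. For $w\le y$, it is therefore at most

$$
\frac1{\chi^2}\Big(\frac{1+q}{1+q/\chi^2}\Big)^2\le\frac1{\chi^2}\Big(\frac2{1+1/\chi^2}\Big)^2=\theta' .
$$

Hoeffding's inequality now gives $P(|S|>m)\le\exp\{-2s(m/s-\theta')^2\}\le e^{-cs}$ for all sufficiently small $\varepsilon$. Since all scores are bounded by $\sqrt2$,

$$
\max_{0\le w\le y}|\Psi(w)|\le W+\sqrt2e^{-cs}. \tag{A.12}
$$

Put $H'=H(\theta')$, so that $y\cosh^2(H'/2)=q$, and fix $0<g'<g$. The map

$$
w(\zeta)=\frac y4\Big(\zeta+2+\frac1\zeta\Big)
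$$

sends the unit circle onto $[0,y]$ and sends $e^{H'}$ to $q$. On the annulus $1\le|\zeta|\le e^{H'+g'}$,

$$
|w(\zeta)|\le y\cosh^2\{(H'+g')/2\}\le e^{g'}q<1 .
$$

Apply Hadamard's three-circles theorem to $\Psi(w(\zeta))$ on this annulus. With (A.9), (A.10) and (A.12), it gives

$$
\varepsilon\sqrt{1-r}\le C\,\big(W+\sqrt2e^{-cs}\big)^{g'/(H'+g')},
$$

where the constants depend only on $K,\theta,\theta',g'$. Since $s/\log(1/\varepsilon)\to\infty$, the term $e^{-cs}$ is eventually smaller than any fixed power of $\varepsilon$. Hence $W\ge c\,\varepsilon^{1+H'/g'}$, uniformly over the models in (2.4). Letting $\theta'\uparrow\theta$ and $g'\uparrow g$ proves the lower bound. ∎

**Proof of Corollary 1.** We have $\nu\{1+\log(1/\theta)/g\}>\kappa$ exactly when $\theta<\theta_0$, and $\nu\{1+H(\theta)/g\}<\kappa$ exactly when $\theta>\theta_1$. Apply Theorem 3, together with the fact that $\tau$ is nondecreasing in $m$. ∎

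**Proof of Theorem 4.** Let $Z_j=\max_{|S|\le m}z_{j|S}$. By Theorem 2 and $D\ge c_0$, there is a constant $\eta>0$ such that $Z_k\ge4\eta s^{-L}$ for all $k\in\mathcal A_\varepsilon$.

Under C1 and C2, the eigenvalues of $\Sigma$ lie in $[c_0,K/c_0^2]$, and $\|\delta\|$ is bounded. Each $z_{j|S}$ depends on a submatrix of $\Sigma$ of order at most $m+1$ and the corresponding entries of $\delta$. It is a Lipschitz function of these entries in a fixed neighborhood of their true values, uniformly in $j$ and $S$. Hence, for a small constant $\eta'>0$,

$$
\max_j|\hat Z_j-Z_j|\le\eta s^{-L}\quad\text{on }\mathcal E(\eta's^{-L}).
$$

On this event, if $\hat Z_j\ge\hat Z_k$ for some $k\in\mathcal A_\varepsilon$, then $Z_j\ge2\eta s^{-L}$. By Lemma 4 and $D\le1/c_0$, at most $c_1s^{2L}$ indexes $j$ have this property. Thus $\mathcal A_\varepsilon\subset\hat{\mathcal A}_{d_n}$, and Lemma 5 gives (2.9). ∎

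**Proof of Theorem 5.** (a) Use the Gaussian model (A.4) with $N=\lfloor s/L\rfloor$. By Lemma 3, it satisfies C1 and C2 and has $\iota_k\ge\varepsilon$. There are at least $p/2$ noise features, and $p\to\infty$.

Put $t=C_1(\log p/n)^{1/2}$, with $C_1$ so large that $P\{\mathcal E(t)\}\to1$. By assumption, $mt\to0$. On $\mathcal E(t)$, every principal submatrix of $\hat\Sigma-\Sigma$ of order at most $m+1$ has norm at most $(m+1)t$. Hence, uniformly over $|S|\le m$, the values $\hat\sigma_{j|S}$ are bounded away from zero and infinity, and $\|\hat\Sigma_{SS}^{-1}-\Sigma_{SS}^{-1}\|\le Cmt$.

Let $j$ be either $k$ or a noise feature. Then $\delta_j=0$. The vectors $\Sigma_{Sj}$ and $\delta_S$ have norm at most $\sqrt{m/N}$, and their estimation errors have norm at most $\sqrt m\,t$. Therefore, uniformly in such $j$ and in $S$,

$$
|\hat\omega_{j|S}-\omega_{j|S}-\hat\delta_j|\le C\Big(\frac{mt}{\sqrt s}+mt^2+\frac{m^2t}{s}\Big)=o(t). \tag{A.13}
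$$

By (A.5) and the assumption on $n$, we have $|\omega_{k|S}|\le C(m/s)^L=o(t)$. Also $\hat\delta_k=O_P(n^{-1/2})=o_P(t)$. Thus

$$
\max_{|S|\le m}\hat z_{k|S}=o_P(t). \tag{A.14}
$$

For a noise feature, $\omega_{j|S}=0$. Both class sizes $n_1,n_2$ are positive with probability tending to one. Given the labels, the corresponding $\hat\delta_j$ are then independent centered normal variables with variance $1/n_1+1/n_2\ge4/n$.

Choose $\eta>0$ with $\eta^2<1-\alpha$. For large $p$, each noise feature satisfies

$$
|\hat\delta_j|\ge\eta(\log p/n)^{1/2}
$$

with conditional probability at least $p^{-\eta^2}$. The number of features that do so is conditionally binomial, with mean at least $p^{1-\eta^2}/2$. By Chebyshev's inequality, it exceeds $p^\alpha$ with probability tending to one (we may assume $\alpha>0$). By (A.13), all these features have $\min_{|S|\le m}\hat z_{j|S}\ge ct$. Together with (A.14), this proves (2.10).

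(b) Let $s_1=\lfloor s/2\rfloor$, $s_2=s-s_1$ and $d=\lceil c_4(s/m)^{2L}\rceil$. For small $c_4$, we have $s_1\ge L$ and $d\le2c_4(s/m)^{2L}\le(s/m)^{2L}$. We take two blocks that are independent within each class, and fill the remaining coordinates with noise features.

The first block is (A.4) with $N=\lfloor s_1/L\rfloor$. Denote its Fisher criterion by $D_1$.

The second block has $s_2+d$ features. Let $\mathbf a$ and $\mathbf b$ be the normalized indicator vectors of its first $s_2$ and last $d$ coordinates. Its covariance and mean difference are

$$
I+r(\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top)\qquad\text{and}\qquad\mu(\mathbf a+r\mathbf b),
$$

where $\mu>0$ is defined by $\varepsilon_L^2D_1/(D_1+\mu^2)=\varepsilon^2$. This is possible because $\varepsilon<\varepsilon_L$. The Fisher direction of this block is $\mu\mathbf a$. Its last $d$ features are therefore inactive, and its criterion is $\mu^2$. The whole model satisfies C1 and C2, and $\iota_k=\varepsilon$.

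A score depends only on the anchors in its own block. Let $j$ be one of the $d$ inactive features of the second block, and let $S$ lie in that block with $|S|\le m$. Then

$$
\delta_j=\frac{r\mu}{\sqrt d},\qquad
\|\Sigma_{Sj}\|\le r\sqrt{\frac m{ds_2}},\qquad
\|\Sigma_{SS}^{-1}\delta_S\|^2\le\frac{D(S)}{1-r}\le\frac{\mu^2}{1-r}.
$$

For small $c_4$, we have $m\le(1-r)s_2/4$. Since $\sigma_{j|S}\le1$, it follows that

$$
z_{j|S}\ge\frac{r\mu}{2\sqrt d}\ge\frac{r\mu}{2\sqrt{2c_4}}\Big(\frac ms\Big)^L .
$$

On the other hand, (A.5) gives $\max_{|S|\le m}z_{k|S}\le C(m/s)^L$, with $C$ independent of $c_4$. Taking $c_4$ small enough proves (2.11). ∎
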